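# A Tight Convergence Rate for Aggregated Dual Bounds in the Cutting-Stock Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Column Generation (CG) bound for the cutting-stock problem can be approached from below by partitioning the items into $k$ groups and forcing the dual values in each group to be an affine function of the weight. Porumbel and Clautiaux introduced this aggregation and proved that one group gives a worst-case ratio of $1/2$. Classical geometric grouping leads to a relative gap of $O(\log k/k)$.

We show that, for the standard cutting-stock problem and groups of consecutive weights, the worst-case relative gap to the CG optimum is $\Theta(1/k)$. The upper bound is reached by a split rule that produces nested partitions and uses only the weights and the demands. The lower bound holds for every partition into $k$ such groups. We also show that the worst-case gap is $\Theta(\log k/k)$ when the dual values must be constant in all groups except the lightest one.

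## 1 Introduction

Column generation solves the linear relaxation of the cutting-stock model of Gilmore and Gomory [5]. Its dual has one variable per item type, and many iterations may be needed before a good lower bound appears.

The Iterative Inner Dual Approximation (2IDA) of Porumbel and Clautiaux [12, 13] works with fewer variables. The items are divided into $k$ groups, and the dual values of a group are described by one slope and one intercept. Every resulting bound is valid, and repeated splitting eventually gives the CG optimum $\mathrm{OPT}$. The worst-case analysis in [12] covers only the first step: its Proposition 6 gives the tight ratio $1/2$ for $k=1$.

We determine the order of convergence. Consider the standard problem, with no limit on waste, and groups of consecutive weights, as in the split rules of [12]. Let $\gamma_k$ be the supremum, over all instances, of the relative gap left by the best partition into at most $k$ groups. We prove that

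$$\frac{1}{25(k+1)}\ \le\ \gamma_k\ \le\ \frac{27000}{k}\qquad\text{for all }k\ge1 .$$

The upper bound comes from an explicit split rule that needs no dual information. Its constant is large and has not been optimized, so the result settles the rate and does not prescribe a practical value of $k$.

The main difficulty is to remove a logarithm. Geometric grouping [8] treats about $\log k$ ranges of weights, and each range costs the same error. We make these errors summable with the following observation. If a range contains many well-spread items, then these items can fill any sufficiently large space almost exactly. An optimal dual solution is then close to linear on them, and a sloped piece represents it well.

Section 2 presents the model and earlier work. Section 3 describes the split rule, and Section 4 analyzes it. Section 5 proves the matching lower bound. Section 6 shows that equality aggregation cannot reach the same rate, and Section 7 concludes.

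## 2 Context and Literature Review

### 2.1 The Set-Covering Model and Its Aggregation

An instance consists of a capacity $C$, weights $0<w_1<\dots<w_n\le C$ and demands $b_i$. Items of equal weight are merged. In the proofs, the demands may be any non-negative reals that are not all zero. We write $b(S)=\sum_{i\in S}b_i$.

The set of configurations is $\mathcal A=\{\mathbf a\in\mathbb Z_+^n:\mathbf a^\top\mathbf w\le C\}$, and

$$\mathrm{OPT}=\min\Big\{\sum_{\mathbf a\in\mathcal A}\lambda_{a}:\ \sum_{\mathbf a\in\mathcal A}\lambda_a\mathbf a\ge\mathbf b,\ \lambda\ge0\Big\}=\max\{\mathbf b^\top\mathbf y:\mathbf y\in\mathcal P\},$$

where $\mathcal P=\{\mathbf y\ge0:\mathbf a^\top\mathbf y\le1\ \ \forall\mathbf a\in\mathcal A\}$.

Take $C=1$ and let $W=\mathbf b^\top\mathbf w$. The vector $\mathbf w$ belongs to $\mathcal P$, and every $\mathbf y\in\mathcal P$ satisfies $y_i\le1/\lfloor1/w_i\rfloor$. Hence

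$$y_i\le2w_i\quad\forall\mathbf y\in\mathcal P,\qquad W\le\mathrm{OPT}\le2W.\tag{2.1}$$

A *group* $G$ is a set of consecutive items. Its smallest and largest weights are $\ell_G$ and $r_G$. A partition $\mathcal G$ into groups is described by its *cuts*, the boundaries between adjacent groups. The aggregated bound of [12] is

$$\mathrm{lb}(\mathcal G)=\max\big\{\mathbf b^\top\mathbf y:\ \mathbf y\in\mathcal P,\ \ y_i=\alpha_Gw_i+\beta_G\ \ \forall G\in\mathcal G,\ i\in G\big\},\tag{2.2}$$

where $\alpha_G,\beta_G$ are real variables. The *relative gap* is $1-\mathrm{lb}(\mathcal G)/\mathrm{OPT}$.

Adding a cut cannot decrease $\mathrm{lb}(\mathcal G)$. Moreover, the objective of (2.2) depends on the demands only through the numbers $b(G)$ and $\sum_{i\in G}b_iw_i$.

### 2.2 Aggregation and Grouping in Earlier Work

Constraint aggregation was used in CG before 2IDA, notably in [2]. Several fast bin-packing bounds correspond to particular piecewise affine dual solutions. Examples are the bound of Martello and Toth [10], with ratio $2/3$, and that of Fekete and Schepers [3], with asymptotic ratio $3/4$.

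The closest results with a vanishing error come from approximation schemes. Fernandez de la Vega and Lueker [4] reduce the large items to $O(\varepsilon^{-2})$ weights and treat the small ones by volume. Karmarkar and Karp [8] need only $O(\varepsilon^{-1}\log\varepsilon^{-1})$ weights. The same logarithm appears in the streaming summaries of Cormode and Veselý [1].

In the dual space, geometric grouping gives $\gamma_k=O(\log k/k)$, as we recall in Section 6. This is the best rate we know how to derive from earlier work. Results on the distance between $\mathrm{OPT}$ and the integer optimum, such as [7, 11], concern a different gap.

We borrow the dyadic weight classes and the treatment of small items from [4, 8]. The defect function of Section 4 comes from the classical theory of knapsack functions [6]. Our scan uses Lindley's queueing recursion [9], and we analyze it by a covering argument in the style of Riesz's rising sun lemma. The only external theorem needed for the main result is the following.

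**Raikov's inequality** ([14]; see also the introduction of [15]). *Let $\mu$ be the uniform probability measure on a circle $\mathbb R/z\mathbb Z$. Any non-empty compact subsets $X,Y$ of the circle satisfy $\mu(X+Y)\ge\min\{1,\mu(X)+\mu(Y)\}$.*

## 3 A Split Rule Based on Weights and Demands

In Sections 3 and 4, we scale the weights and the demands so that $C=1$ and $W=1$. This does not change relative gaps, and it gives $1\le\mathrm{OPT}\le2$.

### 3.1 Regular Partitions

Fix an integer *level* $m\ge0$ and let $\kappa=2^m$. Items of weight at most $1/\kappa$ are *small*. The other items form the *classes*

$$S_j=\{i:\ x_j/2<w_i\le x_j\},\qquad x_j=2^{-j},\qquad 0\le j<m.$$

For each class, we set

$$B_j=b(S_j),\qquad R_j=2^{\lfloor j/4\rfloor},\qquad K_j=\frac{\kappa}{R_j},\qquad h_j=\frac{x_j}{K_j},\qquad\sigma_j=\frac{R_j^2}{x_j}.$$

Since $x_j<2w_i$ on $S_j$, the first bound below holds. The others are geometric sums.

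$$\sum_jx_jB_j\le2,\qquad\sum_j\frac1{R_j}\le8,\qquad\sum_jR_j^2x_j\le\frac52,\qquad\sum_jR_j^3x_j\le\frac{15}4.\tag{3.1}$$

For a real interval $U$, let $b_j(U)$ be the total demand of the items of $S_j$ whose weight lies in $U$.

**Definition 1.** A partition is *$m$-regular* if the small items (if any) form one group, each class is a union of groups, and the following holds. Every group $G\subseteq S_j$ with at least two items satisfies $r_G-\ell_G\le h_j$ and is of one of two kinds:

- *light*: $b(G)\le\sigma_jh_j$;
- *heavy*: $G$ is not light, $b(G)\le B_j/K_j$, and
$$b_j\big([\ell_G-t,\ell_G)\big)\ge\sigma_j(t-2h_j)\qquad\forall t\in[0,\ell_G].\tag{3.2}$$

Thus a group of several items may carry a large demand only if enough demand lies to its left, at every distance.

### 3.2 Constructing a Regular Partition in One Scan

Consider one class and omit the index $j$ from its parameters. For an item $i$ of the class, let

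$$Q_i=\sup_{0\le t\le w_i}\Big(\sigma t-b_j\big([w_i-t,w_i)\big)\Big).$$

The first item of the class has $Q_i=\sigma w_i$. Separating the cases $t<w_{i+1}-w_i$ and $t\ge w_{i+1}-w_i$ gives

$$Q_{i+1}=\sigma(w_{i+1}-w_i)+\max\{0,Q_i-b_i\}.$$

**Algorithm 1: partition of level $m$**

```
put all small items, if any, in one group
for each class S_j, 0 ≤ j < m, do
    compute the values Q_i
    while S_j has unassigned items do
        open a group G with the first unassigned item i
        if Q_i ≤ σ_j h_j then limit ← B_j / K_j
        else limit ← σ_j h_j
        append the next items of S_j to G, one at a time, as long as
            this keeps r_G − ℓ_G ≤ h_j and b(G) ≤ limit
```

**Proposition 1.** *Algorithm 1 uses $O(n+m)$ arithmetic operations and returns an $m$-regular partition with at most $37\cdot2^m$ groups. Its heavy groups satisfy (3.2) with $h_j$ in place of $2h_j$.*

*Proof.* The running time is clear. A heavy group was opened at an item with $Q_i\le\sigma h$, which is the stronger form of (3.2). Regularity follows.

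We now count the groups of one class. For each group $G$ except the last, let $G^+$ be $G$ together with the next item. Such a group was closed for one of three reasons.

*(i) The weights of $G^+$ span more than $h$.* The next group then starts more than $h$ to the right of $\ell_G$. This happens at most $x/(2h)=K/2$ times.

*(ii) The limit is $B/K$ and $b(G^+)>B/K$.* Every item belongs to at most two sets $G^+$, so this happens at most $2K$ times.

*(iii) The group was opened with $Q_i>\sigma h$, and $b(G^+)>\sigma h$.* Let $\ell_1<\dots<\ell_p$ be the smallest weights of these groups. For $s<p$, we have $b_j([\ell_s,\ell_{s+1}])>\sigma h$.

Take $\ell=\ell_p$ and choose $t\in[0,\ell]$ with $b_j([\ell-t,\ell))<\sigma(t-h)$. Suppose $[\ell-t,\ell)$ contains $q$ of the points $\ell_s$. It then contains $\lfloor q/2\rfloor$ disjoint intervals of the form $[\ell_s,\ell_{s+1}]$. Hence $\lfloor q/2\rfloor h<t-h$, and

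$$q+1\le2(\lfloor q/2\rfloor+1)<2t/h.$$

Delete the $q+1$ points in $[\ell-t,\ell]$ and repeat with the largest remaining point. The successive intervals $[\ell-t,\ell]$ are disjoint subsets of $[0,x]$. Therefore $p\le2x/h=2K$.

A class thus has at most $1+\frac92K_j$ groups. By (3.1), the total is at most $1+m+36\kappa\le37\kappa$. □

The following proposition is proved in Section 4.

**Proposition 2.** *Every $m$-regular partition $\mathcal G$ satisfies $\mathrm{lb}(\mathcal G)\ge(1-180/2^m)\,\mathrm{OPT}$.*

### 3.3 The Nested Sequence and Its Convergence Rate

2IDA adds one cut at a time. We organize the cuts in stages $m=0,1,2,\dots$, starting from a single group. Stage $m$ first inserts the cuts of the level-$m$ partition that are still missing. It then makes *free* splits until there are $\min\{n,74\cdot2^m\}$ groups.

This is well defined. The level-$0$ partition has no cut. A stage $m\ge1$ starts with at most $37\cdot2^m$ groups, and the level-$m$ partition has fewer than $37\cdot2^m$ cuts. Let $\mathcal G_k$ be the partition obtained when there are $k$ groups.

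**Theorem 1.** *For every instance of the standard cutting-stock problem, every choice of the free splits and every $k\in[1..n]$,*

$$\mathrm{lb}(\mathcal G_k)\ \ge\ \max\Big\{\frac12,\ 1-\frac{27000}{k}\Big\}\,\mathrm{OPT}.$$

*If the weights are sorted and each free split uses the leftmost available cut, the first $k-1$ cuts are found in $O(n\log(k+1))$ arithmetic operations.*

*Proof.* The ratio $1/2$ follows from (2.1) with $\mathbf y=\mathbf w$, as in [12]. This also settles $k<74$.

For $k\ge74$, take the largest $m$ with $74\cdot2^m\le k$. Then $\mathcal G_k$ refines the level-$m$ partition, and $2^m>k/148$. By Propositions 1 and 2, the relative gap is at most $180\cdot148/k<27000/k$. Only $O(\log(k+1))$ levels have to be computed. □

The free splits may be chosen by any heuristic, including those of [12].

## 4 Approximating an Optimal Dual Solution

Fix an $m$-regular partition, an optimal dual solution $\mathbf y$ and an optimal primal solution $\lambda$. We build a groupwise affine solution whose value is close to that of $\mathbf y$. The solutions $\mathbf y$ and $\lambda$ are used only in the analysis.

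### 4.1 Reduction to a Single Class

For a set of items $S$ and a real $v\ge0$, define

$$F_S(v)=\max\Big\{\sum_{i\in S}a_iy_i:\ \mathbf a\in\mathbb Z_+^S,\ \sum_{i\in S}a_iw_i\le v\Big\}.$$

This is a non-decreasing, superadditive step function, with finitely many jumps on each bounded interval. For $i\in S$, it satisfies $y_i\le F_S(w_i)$.

**Definition 2.** Let $\varepsilon,\eta\ge0$. A vector $\mathbf g\in\mathbb R_+^S$ has *loss* $\varepsilon$ and *excess* $\eta$ if

$$\sum_{i\in S}b_i(y_i-g_i)\le\varepsilon\,\mathrm{OPT}\qquad\text{and}\qquad\sum_{i\in S}a_ig_i\le F_S\Big(\sum_{i\in S}a_iw_i\Big)+\eta\quad\forall\mathbf a\in\mathbb Z_+^S.$$

**Proposition 3.** *Suppose the items are divided into sets $S$, each with a vector of loss $\varepsilon_S$ and excess $\eta_S$. Let $\mathbf g$ be the concatenation of these vectors, $\varepsilon=\sum\varepsilon_S$ and $\eta=\sum\eta_S$. Then $\mathbf g/(1+\eta)$ belongs to $\mathcal P$ and has value at least $(1-\varepsilon-\eta)\,\mathrm{OPT}$.*

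*Proof.* Let $\mathbf a\in\mathcal A$, and let $v_S$ be the weight of its part in $S$. Maximizers for the values $F_S(v_S)$ together form a configuration, so $\sum_SF_S(v_S)\le1$. Hence $\mathbf a^\top\mathbf g\le1+\eta$. Finally, $\mathbf b^\top\mathbf g\ge(1-\varepsilon)\mathrm{OPT}$ and $(1-\varepsilon)/(1+\eta)\ge1-\varepsilon-\eta$. □

For a non-empty set $S$, let $\varphi=\max_{i\in S}y_i/w_i$, and let $z$ be the weight of an item attaining this maximum. By (2.1), $\varphi\le2$. Moreover,

$$\varphi z\lfloor v/z\rfloor\le F_S(v)\le\varphi v.\tag{4.1}$$

On the small items we take $g_i=\varphi w_i$. By (4.1), this vector has loss $0$ and excess $\varphi z\le2/\kappa$.

### 4.2 The Defect Function and the Heavy Groups

Now let $S=S_j$ be a non-empty class, and omit the index $j$ from its parameters. If $\varphi=0$, the zero vector has neither loss nor excess, so assume $\varphi>0$. Define

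$$f(v)=F_S(v)/\varphi,\qquad d(v)=v-f(v).$$

We call $d$ the *defect*. It is subadditive, and for all $v,t\ge0$ it satisfies

$$d(z)=0,\qquad0\le d(v)\le\min\{v,x\},\qquad d(v+t)\le d(v)+t.\tag{4.2}$$

These properties follow from (4.1) and from the monotonicity and superadditivity of $f$. Set

$$D=\sup_{v\ge Rx}d(v),\qquad T=\max\Big\{8h,\ \frac D{2R}\Big\}.$$

The *rise* of a group $G\subseteq S$ is $\Delta(G)=f(r_G)-f(\ell_G)$. A heavy group is *low* if $d(\ell_G)<T$, and *high* otherwise. We first show that large defects carry little demand.

**Proposition 4.** *The items $i\in S$ with $d(w_i)\ge T/2$ have total demand at most $4R\cdot\mathrm{OPT}$.*

*Proof.* Consider a configuration $\mathbf a$ with $\lambda_a>0$, and let $v$ be the weight of its part in $S$. Complementary slackness gives $\mathbf a^\top\mathbf y=1$. The part in $S$ must have $\mathbf y$-value $F_S(v)$, since otherwise replacing it would produce a configuration of value above $1$. Using $y_i\le F_S(w_i)$, we get

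$$\sum_{i\in S}a_id(w_i)\le\sum_{i\in S}a_i(w_i-y_i/\varphi)=d(v).$$

If $v\ge Rx$, then $\mathbf a$ contains at most $2D/T\le4R$ copies of the items in question. If $v<Rx$, it contains fewer than $2R$ copies of items of $S$ altogether. The claim follows from $\mathbf b\le\sum\lambda_a\mathbf a$ and $\sum\lambda_a=\mathrm{OPT}$. □

**Proposition 5.** *The high heavy groups have total rise at most $18\,(x/R)\,\mathrm{OPT}$.*

*Proof.* To each such group, associate the window

$$\big[\ell_G-d(\ell_G)/2,\ \ell_G\big).$$

By (4.2), the window lies in $[0,x]$, and $d\ge d(\ell_G)/2\ge T/2$ on it. Its length is at least $T/2\ge4h$.

Let $U=[p,\ell^*)$ be a connected component of the union of the windows, and let $L=\ell^*-p\ge4h$. The point $\ell^*$ is the smallest weight of a heavy group, so (3.2) gives

$$b_j(U)\ge\sigma(L-2h)\ge\sigma L/2.$$

Consider the groups whose windows lie in $U$, and let $\ell'$ be the smallest weight of the first one. These groups occupy disjoint subintervals of $[\ell',\ell^*+h]$, and $d(\ell')\le2(\ell'-p)$. Their total rise is therefore at most

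$$f(\ell^*+h)-f(\ell')\ \le\ h+(\ell^*-\ell')+d(\ell')\ \le\ h+2L\ \le\ \frac94L\ \le\ \frac{9\,b_j(U)}{2\sigma}.$$

The components are disjoint, and $d\ge T/2$ on each of them. Proposition 4 bounds the sum of the numbers $b_j(U)$ by $4R\cdot\mathrm{OPT}$. The total rise is thus at most $18R\cdot\mathrm{OPT}/\sigma=18(x/R)\mathrm{OPT}$. □

For the low groups we use Raikov's inequality. If many weights had a small defect, sums of $R$ of them would reach every residue modulo $z$, and $D$ would be small.

**Proposition 6.** *If $D\ge16Rh$, the low heavy groups have total rise at most $2x/R$.*

*Proof.* Here $T=D/(2R)$. Let $\theta=2T=D/R$ and

$$E=\{v\in(x/2,x]:\ d(v)<\theta\}.$$

This is a finite union of intervals. We first show that its length satisfies $|E|\le x/R$.

Suppose otherwise. Since $z\le x$, there are $\theta'<\theta$ and a compact set $E'\subseteq E$ such that $d\le\theta'$ on $E'$ and $|E'|>z/R$. As $z>x/2$, the projection onto $\mathbb R/z\mathbb Z$ is injective on $(x/2,x]$. The image $X$ of $E'$ therefore has $\mu(X)>1/R$. In particular, $R\ge2$.

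By Raikov's inequality, the sum $Y$ of $R-1$ copies of $X$ satisfies

$$\mu(Y)\ge\min\{1,(R-1)\mu(X)\}>1-\mu(X).$$

Hence $c-X$ meets $Y$ for every point $c$ of the circle. Every $v\ge Rx$ can thus be written as

$$v=e_1+\dots+e_R+pz,\qquad e_1,\dots,e_R\in E',\quad p\in\mathbb Z.$$

Since $e_1+\dots+e_R\le Rx\le v$, we have $p\ge0$. Subadditivity and $d(z)=0$ give $d(v)\le R\theta'$. Therefore $D\le R\theta'<D$, a contradiction.

Now consider the non-decreasing function $\psi(v)=\max\{f(v),v-\theta\}$. It lies between $v-\theta$ and $v$, so it increases by at most $x/2+\theta$ on $[x/2,x]$.

On $(x/2,x]\setminus E$, we have $\psi(v)=v-\theta$. These intervals account for an increase of at least $x/2-|E|$.

If $G$ is low, (4.2) gives $d<T+h<\theta$ on $[\ell_G,r_G]$. This interval is therefore contained in $E$, and $\psi=f$ on it. The low heavy groups consequently have total rise at most $\theta+|E|$. This is at most $2x/R$, because $D\le x$. □

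### 4.3 Constructing the Aggregated Solution

**Proposition 7.** *On the class $S$, there is a non-negative groupwise affine vector with loss $(2R^3x+40xB)/\kappa$ and excess $36R^2x/\kappa$.*

*Proof.* For an item $i$ of a group $G$, define

$$g_i=\begin{cases}\varphi w_i&\text{if }D<16Rh\text{ and }G\text{ is heavy and low},\\ F_S(\ell_G)&\text{otherwise}.\end{cases}$$

*Loss.* In the first case, $g_i\ge y_i$. In the second case,

$$y_i-g_i\le F_S(r_G)-F_S(\ell_G)=\varphi\Delta(G).$$

Groups with one item have zero rise. The light groups have total rise at most $f(x)\le x$, so they contribute at most

$$\varphi\,\sigma h\,x=\varphi R^3x/\kappa.$$

By Propositions 5 and 6, the heavy groups that fall in the second case have total rise at most $(18\,\mathrm{OPT}+2)x/R$. Each has demand at most $B/K$. Since $KR=\kappa$ and $\mathrm{OPT}\ge1$, they contribute at most $20\varphi xB\cdot\mathrm{OPT}/\kappa$. The stated loss follows from $\varphi\le2$ and $\mathrm{OPT}\ge1$.

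*Excess.* If $D\ge16Rh$, then $g_i\le F_S(w_i)$ for all $i\in S$. By superadditivity there is no excess.

Assume $D<16Rh$, so that $T=8h$. On a low group, $d(w_i)<T+h=9h$. Every $i\in S$ therefore satisfies both

$$g_i\le\varphi w_i\qquad\text{and}\qquad g_i\le F_S(w_i)+9\varphi h.$$

Let $\mathbf a\in\mathbb Z_+^S$ have weight $v$.

- If $v\ge Rx$, the first inequality gives $\sum a_ig_i\le\varphi v\le F_S(v)+\varphi D\le F_S(v)+16\varphi Rh$.
- If $v<Rx$, then $\sum a_i<2R$, and the second inequality gives $\sum a_ig_i\le F_S(v)+18\varphi Rh$.

Finally, $18\varphi Rh\le36R^2x/\kappa$. □

*Proof of Proposition 2.* Apply Proposition 3 to the small items and to the classes. The resulting solution is groupwise affine. By (3.1), the sum of all losses and excesses is at most

$$\frac1\kappa\Big(2+2\cdot\frac{15}4+40\cdot2+36\cdot\frac52\Big)<\frac{180}\kappa.\qquad\square$$

This completes the proof of Theorem 1.

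### 4.4 A Consequence for Instance Compression

Regularity is essentially determined by the group totals. As a result, the same partition works for every instance with these totals.

**Corollary 1.** *Let $0<\varepsilon<1$, and let $m$ be the least integer with $2^m\ge180/\varepsilon$. Algorithm 1 returns at most $13320/\varepsilon$ groups with the following property. Consider any second instance, with the same capacity, whose weights lie in the intervals $[\ell_G,r_G]$. If it has the same total demand and the same total weight as the first instance in each interval, then its CG optimum satisfies*

$$(1-\varepsilon)\,\mathrm{OPT}\le\mathrm{OPT}'\le\mathrm{OPT}/(1-\varepsilon).$$

*Proof.* The number of groups is at most $37\cdot2^m<13320/\varepsilon$. Write both instances on the union of their weights, using zero demands where needed. This changes neither optimum. The extended partition gives the same value (2.2) for both demand vectors $\mathbf b$ and $\mathbf b'$.

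The numbers $W$, $B_j$ and $b(G)$ also agree. Let $\ell$ be the smallest weight of a heavy group in $S_j$, and let $h_j\le t\le\ell$. Every group of $S_j$ with an item in $[\ell-t+h_j,\ell)$ lies inside $[\ell-t,\ell)$. The last assertion of Proposition 1 then gives

$$b'_j\big([\ell-t,\ell)\big)\ge b_j\big([\ell-t+h_j,\ell)\big)\ge\sigma_j(t-2h_j).$$

For $t<h_j$, condition (3.2) is trivial. The partition is thus $m$-regular for both instances. By Proposition 2, the common value of (2.2) lies between $1-\varepsilon$ times either optimum and that optimum. □

In particular, each group can be replaced by copies of one item of average weight. This leaves $O(1/\varepsilon)$ item types, compared with $O(\varepsilon^{-1}\log\varepsilon^{-1})$ for geometric grouping. The corollary concerns optimal values only: the averaged items need not dominate the original ones.

## 5 Tightness of the Rate

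We now use integer weights and capacities. In the instance below, all useful weights are even and the capacity is odd. The optimal dual solution exploits this parity, but a few affine pieces cannot.

**Theorem 2.** *For every $k\ge1$, there is an instance with capacity $8k+5$ and integer weights and demands such that every partition $\mathcal G$ into at most $k$ groups of consecutive weights satisfies*

$$\mathrm{lb}(\mathcal G)\le\Big(1-\frac1{25(k+1)}\Big)\mathrm{OPT}.$$

*Proof.* Let $M=2k+1$ and $C=4M+1$, and take any integer $N\ge300$. For every pair $(i,j)\in[0..M]^2$, include $N$ copies of the three weights

$$2i,\qquad2j,\qquad2(2M-i-j),$$

omitting any weight equal to zero. Add one item of each weight $3,5,\dots,2M-1$.

The function $w\mapsto\lfloor w/2\rfloor/(2M)$ is dual feasible and gives value $1$ to each triple. Hence

$$\mathrm{OPT}\ge N(M+1)^2=4N(k+1)^2.$$

Take any feasible solution of (2.2). Let $g(i)$ be its value at weight $2i$, with $g(0)=0$. The slack of a triple is

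$$s(i,j)=1-g(i)-g(j)-g(2M-i-j)\ge0.$$

Write $s_j=\sum_{i=0}^Ms(i,j)$. Call $j\in[1..M-1]$ *uncut* if the weights $2j$, $2j+1$ and $2j+2$ lie in one group. There are at most $k-1$ cuts, so at least $M-k=k+1$ indices are uncut.

Fix an uncut $j$. The weight $2j+1$ has dual value $(g(j)+g(j+1))/2$. It fits in a bin with the weights $2i$ and $2(2M-i-j)$, so

$$g(j+1)-g(j)\le2s(i,j)\qquad\forall i\in[0..M].$$

For $i<M$, the triples indexed by $(i,j+1)$ and $(i+1,j)$ have the same third weight. Therefore

$$g(i+1)-g(i)=g(j+1)-g(j)+s(i,j+1)-s(i+1,j)\le2s(i,j)+s(i,j+1).\tag{5.1}$$

Two copies each of the weights $2(j+1)$ and $2(M-j-1)$ fit in a bin. Thus $g(j+1)+g(M-j-1)\le1/2$, which means

$$g(M)+s(M,j+1)\ge1/2.$$

Summing (5.1) over $i=0,\dots,M-1$ bounds $g(M)$, and we obtain $2s_j+s_{j+1}\ge1/2$. Summing this over the uncut indices gives $\sum_{j=0}^Ms_j\ge(k+1)/6$.

The $2k$ odd items have value at most $1$ each. Consequently,

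$$\frac{\mathrm{lb}(\mathcal G)}{\mathrm{OPT}}\le\frac{N\big(4(k+1)^2-(k+1)/6\big)+2k}{4N(k+1)^2}\le1-\frac1{24(k+1)}+\frac1{600(k+1)}=1-\frac1{25(k+1)}.\qquad\square$$

Since $N$ is arbitrary, the bound also holds for instances with arbitrarily large optimum.

**Remark 1.** Some formulations impose $a_i\le b_i$ on configurations. Theorem 2 is unchanged, because its proof uses only such configurations. For integer demands, this restriction cannot decrease the aggregated bound. It increases the CG optimum by at most $O(\log(2+\mathrm{OPT}))$, since the integer optimum is at most $\mathrm{OPT}+O(\log(2+\mathrm{OPT}))$ [7]. Theorem 1 therefore holds for that formulation up to this additive term.

## 6 Comparing Affine and Equality Aggregations

Porumbel and Clautiaux [12, §5.1] observe that equality aggregation has no constant guarantee for $k=1$. We make the comparison for large $k$, and we allow equality aggregation one affine group for the lightest items.

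Call a dual solution *of rounding type* if it is affine on the first group and constant on every other group. This is the dual counterpart of the schemes in [4, 8]. Define $\gamma_k^{=}$ like $\gamma_k$, using only such solutions.

**Theorem 3.** *As $k\to\infty$, we have $\gamma_k^{=}=\Theta(\log k/k)$.*

*Proof.* **Upper bound.** This is geometric grouping. Normalize as in Section 3, and let $m=\lceil\log_2k\rceil$ and $K=(k-1-m)/(2m)$. Divide each class greedily into at most $2K+1$ groups, each having one item or demand at most $B_j/K$. With the group of small items, there are at most $k$ groups.

On a group $G\subseteq S_j$, use the constant $F_{S_j}(\ell_G)$. The classes have no excess and total loss at most $\sum_j2x_jB_j/K\le4/K$. Treat the small items as in Section 4.1. Proposition 3 gives a relative gap of at most $4/K+2/k=O(\log k/k)$.

**Lower bound.** Let $q=\lceil k^{1/8}\rceil$ be large, and set

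$$A=q^{16},\qquad Z=q^{18},\qquad C=q^{23},\qquad\Lambda=\sum_{w=A}^Z\frac1w=2\ln q+o(1).$$

Each integer weight $w\in[A,Z]$ has demand $C/(\Lambda w^2)$. One further weight, $C-A$, has demand $1$. A common scaling makes these demands integral without changing the relative gap.

Assign the value $0$ to the weight $A$, the value $1$ to $C-A$, and the value $w/C$ to every other weight. This is dual feasible, so

$$\mathrm{OPT}\ge2-q^{-16}.\tag{6.1}$$

Let $y$ be a feasible solution of rounding type with at most $k$ groups, viewed as a function of the weight. Let $\varphi\le2$ be the maximum of $Cy(w)/w$ over $[A,Z]$, attained at $z$. Define

$$e(w)=\varphi w-Cy(w)\ge0,\qquad\mathcal E=\sum_{w=A}^Z\frac{e(w)}{\Lambda w^2}.$$

The value of $y$ is $\varphi-\mathcal E+y(C-A)$. If $\varphi<1/2$, this is at most $3/2$ and we are done. Assume $\varphi\ge1/2$.

Choose an integer $c\in(Z,2Z]$ with $c\equiv C\pmod z$, and let $p=\lceil4\Lambda Z^2/C\rceil$. For large $q$, the $p$ integers $w\in(c/2-p,c/2]$ lie in $[A,Z]$. Two copies of such a weight fit in a bin with $(C-c)/z$ copies of $z$. Hence

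$$(\varphi-1)C\le\varphi(c-2w)+2e(w)\le4p+2e(w).$$

The average of $e(w)$ over these $p$ weights is at most $\Lambda Z^2\mathcal E/p\le C\mathcal E/4$. Thus $\varphi\le1+4p/C+\mathcal E/2$, and

$$\mathbf b^\top\mathbf y\le1+y(C-A)-\mathcal E/2+O(q^{-10}\log q).\tag{6.2}$$

We distinguish three cases.

1. *The first group does not contain $2A$.* Let $\delta=\Lambda/(8q^8)$. For each group $G$, the weights in $[\ell_G,(1+\delta)\ell_G]$ contribute at most $\delta+1/A\le2\delta$ to the sum $\Lambda$. Over all groups, this is at most $\Lambda/4$. The weights below $2A$ contribute at most $1$. The remaining weights therefore contribute at least $\Lambda/2$. Each of them lies in a constant group $G$ and satisfies $e(w)\ge\varphi(w-\ell_G)\ge\delta w/4$. Hence $\mathcal E\ge\delta/8=\Lambda/(64q^8)$.

2. *We have $Cy(A)\ge A/4$.* The weights $A$ and $C-A$ fit together, so $y(C-A)\le1-q^{-7}/4$.

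3. *The first group contains $2A$, and $Cy(A)<A/4$.* Interpolating between $A$ and $2A$ gives $Cy(A+t)\le A/4+2\varphi t$ for $0\le t\le A$. Thus $e(A+t)\ge A/8$ for $0\le t\le A/4$, and $\mathcal E\ge1/(128\Lambda)$.

In each case, (6.2) gives $\mathbf b^\top\mathbf y\le2-\Omega(q^{-8}\log q)$. Together with (6.1), this proves $\gamma_k^==\Omega(\log k/k)$. □

The rate in Theorem 1 therefore cannot be obtained from solutions of rounding type, however the cuts are placed.

## 7 Conclusions and Perspectives

For the standard cutting-stock problem with groups of consecutive weights, affine aggregation has worst-case relative gap $\Theta(1/k)$. A nested split rule computed directly from the input attains this order. Restricting the slopes to the lightest group costs a factor $\Theta(\log k)$.

The two constants in our bounds on $\gamma_k$ are far apart, and we have not tested the rule computationally. Our lower bounds do not cover groups of non-consecutive weights. Extensions to maximum-waste constraints and to several resources also remain to be studied.
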